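\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\defeq}{\coloneqq}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Cov}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Sweep}{\textsc{Sweep}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcounter{algorithm}

\title{The Residual at One Minimizer Determines the Query Complexity\\
of Convex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how the cost of minimizing
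$F(x)=\sup_\tau r(x,\tau)$ depends on the components that are nearly active at
a solution. The function $r$ is convex and possibly nonsmooth in $x$, and
Lipschitz in an index $\tau$ that ranges over a grid or a continuum. From the
profile $\gamma(\tau)=F^\star-r(x^\star,\tau)$ of a single minimizer we define a
two-scale covering quantity $\Psi_\varepsilon(\gamma)$. One randomized
algorithm, which does not know $\gamma$, stops with an $\varepsilon$-optimal
point after $\widetilde O(\Psi_\varepsilon(\gamma)+\varepsilon^{-2})$ component
values and $\widetilde O(\varepsilon^{-2})$ stochastic subgradients. A matching
lower bound holds for each prescribed profile, under mild normalizations, even
when the profile is revealed in advance. For Chebyshev approximation in $q$
variables with finitely many nondegenerate error peaks, the total cost is
$\widetilde O(\varepsilon^{-q/2}+\varepsilon^{-2})$. For an unstructured
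maximum of $N$ functions it is
$\widetilde O(N+\varepsilon^{-2}+\sup_{u\ge\varepsilon}u^{-2/3}k(u))$, where
$k(u)$ components lie within $u$ of the optimal value at $x^\star$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns the minimization of $F(x)=\sup_{\tau\in\T}r(x,\tau)$ over a
convex set $\X$, where $r$ is convex in $x$ and Lipschitz, but not necessarily
concave, in $\tau\in\mathbb R^q$. Uniform approximation, minimax filter design
and robust optimization with a few uncertain parameters have this form. So does
every finite maximum of convex functions. A subgradient method needs about
$\varepsilon^{-2}$ steps, and each step requires a search of $\T$ for a nearly
maximal component.

\citet{Gladin2026} relate the cost of this search to the local structure of the
problem. If $k$ of $N$ components are nearly maximal throughout the
$\varepsilon$-sublevel set, a random sample of $\widetilde O(N/k)$ components
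per step is enough. On a fine $q$-dimensional grid this gives
$\widetilde O(\varepsilon^{-q-2})$ component values. They point out three
limits of the result. The sample size depends on unknown local quantities.
Their lower bound says nothing about $\varepsilon$. Finally, the condition is
not necessary for a gain: their larger experiment has only a handful of nearly
active components. This leaves open which local feature of a minimax problem
governs its cost, and whether a method can exploit that feature without being
told about it.

We answer both questions in terms of the \emph{profile} of a minimizer
$x^\star$,
\[
    \gamma(\tau)\defeq F^\star-r(x^\star,\tau)\ge0 .
\]
Let $G$ bound the subgradients, let $D$ bound the diameter of $\X$, and let $L$
be the Lipschitz constant in $\tau$. Write $\Cov(A,v)$ for the least number of
closed axis-parallel cubes of side $v/L$ that cover $A$. Define
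\begin{equation}
    \Psi_\varepsilon(\gamma)\defeq\Cov(\T,GD)+
    \sup_{\varepsilon\le u\le GD}\ \sup_{1\le t\le(GD/u)^{2/3}}
    t\,\Cov\bigl(\{\gamma\le u\},\,tu\bigr).
    \label{eq:psi}
\end{equation}
The term indexed by $(u,t)$ is the cost of scanning the $u$-near-active set $t$
times at resolution $tu$. We show that the query complexity of the problems
with profile $\gamma$ is $\Psi_\varepsilon(\gamma)+(GD/\varepsilon)^2$, up to
logarithmic factors. The two costs add, and nothing is assumed about the
near-active set at any point other than $x^\star$.

The main obstacle is that the iterates need not resemble $x^\star$. Even at an
optimal point, a large part of $\T$ can be active although it has ample slack
at $x^\star$, and verifying such a point is expensive. Our method therefore
also takes small steps on components that are satisfied but have little slack.
These steps move toward $x^\star$ when the component is slack there, and may
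move away from it otherwise. A token budget bounds the harmful steps in terms
of $\Psi_\varepsilon(\gamma)$, although the method never learns which steps
they are.

The contributions are as follows.
\begin{itemize}
    \item We give an algorithm that uses
    $\widetilde O(\Psi_\varepsilon(\gamma)+(GD/\varepsilon)^2)$ component values
    and $\widetilde O((GD/\varepsilon)^2)$ stochastic subgradients. It needs
    neither $\gamma$ nor $F^\star$, and it decides for itself when to stop.
    \item We prove a matching lower bound separately for each profile. Every
    term in~\eqref{eq:psi} is needed, and knowledge of $\gamma$ saves at most
    logarithmic factors.
    \item We derive the optimal rate $\varepsilon^{-\max\{2,d\}}$ for Chebyshev
    problems whose optimal residual has near-optimality dimension $d$, and a
    tight bound for finite maxima with few nearly active components.
\end{itemize}

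\paragraph{Notation.}
We write $[N]=\{1,\ldots,N\}$, $z_+=\max\{z,0\}$, $\|\cdot\|$ for the Euclidean
norm and $\Pi_\X$ for the projection onto $\X$. The constants $c_q,C_q>0$ and
those hidden in $O(\cdot)$ depend only on $q$. The notation $\widetilde O$ also
hides logarithms.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method}
describes the method and states the two main theorems.
Section~\ref{sec:applications} applies them to Chebyshev approximation and
finite maxima, and Section~\ref{sec:conclusion} lists what remains open. The
proofs are in the appendices.

\section{Related Work}
\label{sec:related}

The closest work is that of \citet{Gladin2026}, from which we take the oracle
model and the idea of localizing a near-activity condition. Maximization over a
fresh random sample was also analyzed by \citet{Wei2018} for semi-infinite
programs and by \citet{RenegarZhou2021} for convex feasibility. In these bounds
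a sample size multiplies a number of steps. \citet{RoysetPee2012} study how to
divide a budget between grid size and iterations. Exchange methods
\citep{Zhang2010} maintain a small working set of components, as we do, but
leave the search for violated components to a separate routine.

For a maximum of $N$ nonsmooth convex functions, \citet{Carmon2021} prove the
lower bound $\Omega(N\varepsilon^{-2/3})$. \citet{Asi2021} match it with
$\widetilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ queries by ball-oracle
acceleration. On an $\varepsilon$-net of a cube this yields
$\widetilde O(\varepsilon^{-q-2/3}+\varepsilon^{-2})$, whatever the profile. Our
lower bound places a chain like that of \citet{Carmon2021} inside a prescribed
near-active set.

Instance-dependent bounds are well developed for maximizing one Lipschitz
function. The cost of doing so with an error certificate is governed by
covering numbers of its near-optimal sets
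\citep{Hansen1991,Bachoc2021,Zhao2026}. Their growth exponent is the zooming or
near-optimality dimension \citep{Kleinberg2008,Munos2011}. These covering
numbers, taken for $r(x^\star,\cdot)$, are the terms with $t=1$
in~\eqref{eq:psi}. The terms with $t>1$ are the further price of finding
$x^\star$. We know of no earlier characterization of this kind for the minimax
problem.

Several ingredients of the algorithm are classical. Steps on sampled violated
constraints go back to \citet{Polyak2001}. Raising the weight of a violated
constraint is the idea of \citet{Clarkson1995}, and \citet{ShalevShwartz2016}
combine such reweighting with a mistake bound to obtain an additive complexity.
Our count of helpful and harmful steps parallels the perceptron bound for
nonseparable data \citep{FreundSchapire1999}. The averaging with anchors
resembles Lookahead \citep{Zhang2019}, and the outer loop is a level method
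\citep{Lemarechal1995}. Table~\ref{tab:related} compares the resulting rates.

\begin{table}[htb]
\caption{Query bounds for $\T=[0,1]^q$ with $G,D,L$ fixed. The third column
assumes finitely many quadratic peaks. The sampled maximum needs near-activity
on the whole $\varepsilon$-sublevel set; the last two rows concern one
minimizer. The lower bound counts both kinds of query together.}
\label{tab:related}
\centering\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
Approach & Values & Values, quadratic peaks & Subgradients\\
\midrule
Sampled max \citep{Gladin2026}
 & $\widetilde O(\varepsilon^{-q-2})$
 & $\widetilde O(\varepsilon^{-q/2-2})$ & $O(\varepsilon^{-2})$\\
Ball oracle \citep{Asi2021}
 & $\widetilde O(\varepsilon^{-q-2/3}+\varepsilon^{-2})$
 & unchanged & $\widetilde O(\varepsilon^{-2})$\\
\textbf{Theorem~\ref{thm:upper}}
 & $\widetilde O(\Psi_\varepsilon(\gamma)+\varepsilon^{-2})$
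 & $\widetilde O(\varepsilon^{-q/2}+\varepsilon^{-2})$
 & $\widetilde O(\varepsilon^{-2})$\\
\midrule
Lower bound (Theorem~\ref{thm:lower})
 & $\Omega(\Psi_\varepsilon(\gamma)+\varepsilon^{-2})$
 & $\Omega(\varepsilon^{-q/2}+\varepsilon^{-2})$ & included\\
\bottomrule
\end{tabular}
\end{table}

\section{Slack Restoration and Localized Guarantees}
\label{sec:method}

The problem is
\begin{equation}
    F^\star\defeq\min_{x\in\X}F(x),\qquad
    F(x)\defeq\sup_{\tau\in\T}r(x,\tau).
    \label{eq:problem}
\end{equation}
Here $\X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at
most $D$, and $\T\subset\mathbb R^q$ is nonempty and bounded. Each
$r(\cdot,\tau)$ is convex on $\mathbb R^n$, and
\begin{equation}
    |r(x,\tau)-r(x,\tau')|\le L\|\tau-\tau'\|_\infty
    \qquad(x\in\X,\ \tau,\tau'\in\T).
    \label{eq:lipschitz}
\end{equation}
Queries are made at points $(x,\tau)\in\X\times\T$. A value query returns
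$r(x,\tau)$. A subgradient query returns a random vector $\widehat g(x,\tau)$
whose conditional mean, given the past, lies in $\partial_xr(x,\tau)$ and whose
conditional second moment is at most $G^2$. In particular, $r(\cdot,\tau)$ is
$G$-Lipschitz on $\X$. The algorithm knows $\X,\T,G,D,L$ and a point
$x_0\in\X$.

Until Theorem~\ref{thm:upper} we rescale so that $G=D=1$, and we fix
$\varepsilon\in(0,1)$. Put
\[
    \delta_h\defeq2^{-h},\qquad
    H\defeq\lceil\log_2(200/\varepsilon)\rceil,\qquad
    b\defeq2^q+2 .
\]

\paragraph{Cells.}
A \emph{cell} of depth $h$ is a nonempty intersection of $\T$ with a half-open
cube of the lattice $(\delta_h/L)\mathbb Z^q$. Cells of different depths are
regarded as different. They form a forest with $N_0\le2^q\Cov(\T,1)$ roots, in
which each cell has at most $2^q$ children. A cell counts among its own
ancestors and descendants. For a cell $C$ of depth $h$, fix $\tau_C\in C$ and
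write $\delta_C=\delta_h$ and $p_C(x)=r(x,\tau_C)$. Then
\[
    |r(x,\tau)-p_C(x)|\le\delta_C\qquad(x\in\X,\ \tau\in C).
\]
A \emph{working forest} $\W$ is a family of cells of depth at most $H$ that
contains every root and the parent of each of its other members. For $C\in\W$
of depth $h$, let $j(C)$ be the greatest depth of a descendant of $C$ in $\W$.
Set
\[
    w_C\defeq2^{\min\{j(C),\,3h\}-h},
\]
and call $C$ \emph{guarded} if $j(C)\ge3h$. Every root is guarded.

\paragraph{Accounts.}
The \emph{accounts} of a cell $C$ of depth $j$ are the pairs $(B,j)$, where $B$
is an ancestor of $C$ of some depth $h\in[j/3,j]$. The \emph{size} of this
account is $2^{j-h}$. Nearby cells of equal depth share accounts. For a family
$\Ex$ of cells, $\Theta(\Ex)$ denotes the total size of the distinct accounts of
its members. This is the discrete counterpart of~\eqref{eq:psi}, with
$u=\delta_j$ and $t=2^{j-h}$.

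Fix a minimizer $x^\star$ for the analysis. Call a cell of depth at most $H$
\emph{critical} if $p_C(x^\star)>F^\star-101\delta_C$, and let $\Theta^\star$ be
the value of $\Theta$ on the family of critical cells.

\subsection{One Sweep}

A sweep takes a working forest $\W$, a level $c$ and an error probability
$\rho\in(0,1)$. With $\Theta=\Theta(\W)$, its parameters are
\begin{equation}
\begin{aligned}
    \kappa&\defeq\min\bigl\{\delta_H^2,\ 4b^3(H+2)/\Theta\bigr\},
    &\qquad \bar V&\defeq2\,(H+2+201\kappa\Theta),\\
    \bar k&\defeq\Theta+\bar V\delta_H^{-2},
    &\qquad \Lambda&\defeq16H\ln(6\bar k^2/\rho).
\end{aligned}
\label{eq:parameters}
\end{equation}
It maintains an iterate $x$, anchors $y_0,\ldots,y_H$, a number $V$, and tokens
in the accounts of $\W$. Each guarded cell is marked as checked or unchecked.

A \emph{step of size $\eta$ on $C$} sets
$x\leftarrow\Pi_\X(x-\eta\,\widehat g(x,\tau_C))$. Then, as long as
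$\|x-y_h\|>\delta_h$ for some $h$, it performs a \emph{reset at depth $h$}. The
reset replaces both $x$ and $y_h$ by their midpoint, adds $\delta_h^2/2$ to $V$,
and marks all guarded cells of depth $h$ as unchecked.

Each $C\in\W$ has two tests, and each test costs one value query.
\begin{itemize}
    \item The \emph{hard test} fails if $p_C(x)>c+\delta_C$. On failure, add
    $\delta_C^2$ to $V$ and take a step of size $\delta_C$ on $C$. Its base rate
    is $w_C$.
    \item The \emph{soft test} fails if $p_C(x)>c-100\delta_C$. On failure,
    remove a token from any nonempty account of $C$. Then, with probability
    $\kappa/\delta_H^2$, take a step of size $\delta_H^2/\delta_C$ on $C$. Its
    base rate is $1$.
\end{itemize}
A cell is \emph{exhausted} when all its accounts are empty. Hard tests are
always \emph{live}, and a soft test is live until its cell is exhausted. The
\emph{rate} of a test that has failed $k$ times is $1+k$ times its base rate.

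\begin{center}
\refstepcounter{algorithm}\label{alg:sweep}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm \thealgorithm: \Sweep$(\W,c,\rho)$}\smallskip

\begin{tabular}{@{}r@{\hspace{0.55em}}p{0.9\linewidth}@{}}
1: & Set $x=y_0=\cdots=y_H=x_0$ and $V=0$. Give each account as many tokens as
     its size. Mark all guarded cells as unchecked. \textbf{Abort} as soon as an
     operation leaves $V>\bar V$.\\
2: & \textbf{repeat}\\
3: & \quad While a guarded cell is unchecked, run its hard test; mark it checked
     if it passes.\\
4: & \quad Let $\lambda$ be the total rate of the live tests. Record $x$ with
     weight $1/\lambda$.\\
5: & \quad Draw a live test with probability proportional to its rate, and run
     it.\\
6: & \textbf{until} the recorded weights sum to at least $\Lambda$\\
7: & \textbf{return} the weighted average $z$ of the recorded points.
\end{tabular}
\end{minipage}}
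\end{center}

Large violations are visible at coarse cells, which are few and can be tested
often. Small violations need fine cells, but do little harm to the average if
they go unnoticed for a while. The base rates balance these two effects. The
anchors limit how often the iterate moves far, so guarded cells seldom need to
be checked again.

\begin{lemma}
\label{lem:accuracy}
For every level $c$, with probability at least $1-\rho$ the sweep either aborts
or returns a point $z$ such that, for all $C\in\W$ and $\tau\in C$,
\begin{align}
    r(z,\tau)&\le c+5\delta_C,\label{eq:hard}\\
    r(z,\tau)&\le c-80\delta_C\qquad\text{if $C$ is not exhausted at the end.}
    \label{eq:soft}
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:cost}
A sweep makes $O((\Lambda+\bar V)\bar k)$ value queries and, in expectation,
$O(\bar V\delta_H^{-2})$ subgradient queries. If $c\ge F^\star$, it aborts with
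probability at most $1/2$, and the final family $\Ex$ of exhausted cells
satisfies
\begin{equation}
    \E\,\Theta(\Ex)\le\frac{\Theta(\W)}{4b^3}+202\,\Theta^\star
    +(H+2)\delta_H^{-2}.
    \label{eq:exhausted}
\end{equation}
\end{lemma}

The proofs are in Appendices~\ref{app:accuracy} and~\ref{app:cost}. Together the
lemmas say that a sweep restores slack everywhere except on a family whose cost
is controlled by the profile of $x^\star$.

\subsection{Transfer and Localized Complexity}

The outer method maintains a center $\bar x$ and an interval $[U-\Delta,U]$ that
contains $F^\star$. Each iteration uses two sweeps. The first shortens the
interval, and the second restores slack. Given a failure probability
$\beta\in(0,1/3]$, set
\[
    \beta'\defeq\frac{\beta}{N_0b^{H+1}},\qquad
    R\defeq\lceil\log_2(24H/\beta')\rceil,\qquad
    \rho\defeq\frac{\beta'}{24HR}.
\]
To \emph{try level $c$} means to run \Sweep$(\W,c,\rho)$ afresh until it
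returns, at most $R$ times. The result is the returned point, or $\bar x$ if all
$R$ runs abort.

\begin{center}
\refstepcounter{algorithm}\label{alg:main}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm \thealgorithm: Slack-restoring subgradient method}\smallskip

\begin{tabular}{@{}r@{\hspace{0.55em}}p{0.9\linewidth}@{}}
1: & Set $\bar x=x_0$, $U=1+\max_{C\text{ root}}p_C(x_0)$ and $\Delta=2$.\\
2: & \textbf{while} $\Delta>\varepsilon$ \textbf{do}\\
3: & \quad Build $\W$ from the roots, adding all children of each member $C$ of
     depth less than $H$\newline
     \hspace*{1em} for which $p_C(\bar x)\ge U+\Delta-100\delta_C$.\\
4: & \quad Try level $U-\Delta/2$, with result $z_1$. Try level $U$, with result
     $z_2$.\\
5: & \quad Set $U\leftarrow U-\Delta/8$ if a sweep returned $z_1$, and
     $U\leftarrow U+\Delta/8$ otherwise.\\
6: & \quad Set $\bar x\leftarrow(\bar x+z_1+z_2)/3$ and
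     $\Delta\leftarrow7\Delta/8$.\\
7: & \textbf{return} $\bar x$ and $U$.
\end{tabular}
\end{minipage}}
\end{center}

Call an iteration \emph{good} if a sweep returns at each tried level
$c\ge F^\star$, and each returned point satisfies
\eqref{eq:hard}--\eqref{eq:soft}.

\begin{proposition}
\label{prop:transfer}
Suppose that a good iteration starts with
\begin{equation}
    U-\Delta\le F^\star\le F(\bar x)\le U .
    \label{eq:invariant}
\end{equation}
Then it ends with~\eqref{eq:invariant}. If another iteration follows, its
working forest $\W^+$ satisfies
$\Theta(\W^+)\le b^3\bigl(N_0+\Theta(\Ex)\bigr)$, where $\Ex$ is the exhausted
family of the sweep that returned $z_2$.
\end{proposition}

The proof is in Appendix~\ref{app:transfer}. With~\eqref{eq:exhausted}, the
proposition gives a contraction for the expected cost of the working forest.
This leads to the main upper bound, stated in the original units.

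\begin{theorem}
\label{thm:upper}
Let $0<\varepsilon<GD$, let $\beta\in(0,1/3]$, and put
$\ell\defeq\ln\bigl(\Cov(\T,GD)\,GD/(\varepsilon\beta)\bigr)$. With probability
at least $1-\beta$, the output of Algorithm~\ref{alg:main} satisfies
$U-\varepsilon\le F^\star\le F(\bar x)\le U$. If $\gamma$ is the profile of any
minimizer of~\eqref{eq:problem}, the numbers of value and subgradient queries
satisfy
\begin{equation}
    \E\,\mathsf Q_{\rm val}\le C_q\,\ell^6
      \left[\Psi_\varepsilon(\gamma)+\frac{G^2D^2}{\varepsilon^2}\right],
    \qquad
    \E\,\mathsf Q_{\rm grad}\le C_q\,\ell^3\,\frac{G^2D^2}{\varepsilon^2}.
    \label{eq:upper}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:complexity}. Neither bound depends on the
dimension $n$. The next theorem shows that the dependence on $\gamma$ cannot be
improved.

\begin{theorem}
\label{thm:lower}
Let $0<\varepsilon\le GD/16$, and let $\gamma:\T\to[0,GD/16]$ be
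$(L/2)$-Lipschitz for $\|\cdot\|_\infty$, with $\inf\gamma=0$. There is a finite
family of instances of~\eqref{eq:problem}--\eqref{eq:lipschitz} on a Euclidean
ball of diameter $D$, with exact subgradients of norm at most $G$, each of which
has a minimizer with profile exactly $\gamma$. Every randomized algorithm that
finds an $\varepsilon$-optimal point with probability at least $2/3$ on each of
these instances satisfies, on one of them,
\[
    \E\bigl[\mathsf Q_{\rm val}+\mathsf Q_{\rm grad}\bigr]\ge
    c_q\left[\Psi_\varepsilon(\gamma)+\frac{G^2D^2}{\varepsilon^2}\right].
\]
The algorithm may depend on $\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound $\gamma\le GD/16$ is used
only to account for terms of order $\Cov(\T,GD)$, which do not depend on
$\varepsilon$. It can be dropped whenever $\Cov(\T,GD)\le(GD/\varepsilon)^2$.

\section{Chebyshev Approximation and Finite Maxima}
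\label{sec:applications}

Let $\T$ be $[0,1]^q$ or any grid in it, so that
$\Cov(\T,GD)\le\lceil L/(GD)\rceil^q$. In Chebyshev approximation $r(x,\tau)$ is
the absolute error at $\tau$ of the approximant with coefficients $x$. The set
$\{\gamma\le u\}$ is then the region in which the best approximant comes within
$u$ of its largest error.

\begin{corollary}
\label{cor:dimension}
Suppose that, for some $d\ge0$, the profile of one minimizer satisfies
\begin{equation}
    \Cov(\{\gamma\le u\},u)\le K(GD/u)^d\qquad(\varepsilon\le u\le GD).
    \label{eq:dimension}
\end{equation}
Without knowing $K$ or $d$, Algorithm~\ref{alg:main} uses an expected
\[
    \widetilde O\Bigl(\lceil L/(GD)\rceil^q
    +K(GD/\varepsilon)^{\max\{d,1\}}+(GD/\varepsilon)^2\Bigr)
\]
queries. For $\T=[0,1]^q$ and each $d\in[0,q]$, the resulting exponent
$\max\{2,d\}$ of $1/\varepsilon$ is optimal.
\end{corollary}

Condition~\eqref{eq:dimension} always holds with $d=q$. Suppose that the optimal
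error has finitely many nondegenerate peaks, in the sense that
$\gamma(\tau)\ge\mu\operatorname{dist}(\tau,P)^2$ for a finite set $P$ and some
$\mu>0$. Then
$\Cov(\{\gamma\le u\},u)\le|P|\,\lceil2L/\sqrt{\mu u}\rceil^q$, so $d=q/2$. In up
to four variables, such a problem costs $\widetilde O(\varepsilon^{-2})$
queries, the same order as one nonsmooth convex function.

An arbitrary finite maximum $\max_{i\in[N]}f_i$ fits the model with $q=1$,
$\T=[N]$ and $L$ sufficiently large. Every cell is then a single index, and the
value of $L$ plays no role.

\begin{corollary}
\label{cor:finite}
For a finite maximum, let
$k(u)\defeq|\{i:f_i(x^\star)\ge F^\star-u\}|$. Algorithm~\ref{alg:main} uses an
expected
\[
    \widetilde O\Bigl(N+(GD/\varepsilon)^2
    +\sup_{\varepsilon\le u\le GD}(GD/u)^{2/3}k(u)\Bigr)
\]
queries. For $\varepsilon\le GD/16$, this is optimal up to logarithmic factors
for every prescribed list of gaps $F^\star-f_i(x^\star)\in[0,GD/16]$ with
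minimum zero.
\end{corollary}

Appendix~\ref{app:corollaries} proves both corollaries. The second recovers the
worst-case rate of \citet{Asi2021}, up to logarithms, when $k\equiv N$. If
$k(u)=O(N(u/GD)^{2/3})$ for $u\ge\varepsilon$, the $\varepsilon^{-2/3}$ passes
over the components fall to polylogarithmically many. Few nearly active
components are thus an advantage here. This complements
\citet{Gladin2026}, whose promise of many nearly active components can make
even one pass unnecessary.

\section{Conclusion}
\label{sec:conclusion}

Up to logarithmic factors, the problems with a given optimal profile $\gamma$
have query complexity $\Psi_\varepsilon(\gamma)+(GD/\varepsilon)^2$, and one
algorithm attains this for all profiles at once. When the terms with $t=1$
dominate~\eqref{eq:psi}, finding a solution costs about as much as verifying a
known minimizer, plus the cost of one ordinary convex problem.

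The constants grow exponentially with $q$, the logarithmic factors have not been
optimized, and we report no experiments. The lower bound uses a decision
variable of high dimension. The corresponding characterization for small $n$,
or for components that are smooth in $x$, remains open.

\clearpage
\appendix

\section{Counting Accounts}
\label{app:accounts}

In Appendices~\ref{app:accounts}--\ref{app:complexity} we take $G=D=1$. Note that
$\varepsilon/400<\delta_H\le\varepsilon/200$. The functional $\Theta$ is monotone
and subadditive, and its value on the roots is $N_0$.

\begin{lemma}
\label{lem:accounts}
\begin{enumerate}
\item[(a)] Every working forest satisfies
$|\W|\le\sum_{C\in\W}w_C\le\Theta(\W)$.
\item[(b)] If $\Ex'$ is the family of children of members of $\Ex$, then
$\Theta(\Ex')\le b\,\Theta(\Ex)$. Hence a family of cells of depth at most $h$
has $\Theta\le b^{h+1}N_0$.
\item[(c)] $\Theta^\star=O(H^2\,\Psi_\varepsilon(\gamma))$.
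\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $C\in\W$ have depth $h$, and put $j=\min\{j(C),3h\}$. Since $\W$ is
closed under taking parents, it contains a descendant of $C$ of depth $j$. Thus
$(C,j)$ is an account of size $w_C\ge1$. Different cells $C$ give different
accounts.

(b) The accounts $(B,j+1)$ of $\Ex'$ in which $B$ has depth $j+1$ have size one.
There are at most $2^q|\Ex|\le2^q\Theta(\Ex)$ of them. For every other account
$(B,j+1)$ of $\Ex'$, the pair $(B,j)$ is an account of $\Ex$ of half the size.
This proves the first claim. The second follows from
$1+b+\cdots+b^h\le b^{h+1}$.

(c) Fix $j\le H$ and $h\in[j/3,j]$. Put $u=\max\{\varepsilon,101\delta_j\}$, so
that $\delta_j\le u\le400\delta_j$. Every ancestor of a critical cell of depth
$j$ meets $A=\{\gamma\le u\}$. The pair $(h,j)$ therefore contributes at most
$2^q(\delta_h/\delta_j)\,\Cov(A,\delta_h)$ to $\Theta^\star$. If $u>1$, then
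$j\le6$, and the contribution is $O(\Cov(\T,1))$. Otherwise set
$t=\max\{1,\delta_h/u\}$. From $\delta_h\le\delta_j^{1/3}\le u^{1/3}$ we get
$t\le u^{-2/3}$. Also $\delta_h/\delta_j\le400t$ and $tu\le400\delta_h$. The
contribution is then at most $2^q400^{q+1}\,t\,\Cov(A,tu)$. In both cases it is
$O(\Psi_\varepsilon(\gamma))$, and there are $O(H^2)$ pairs.
\end{proof}

\section{Accuracy of a Sweep}
\label{app:accuracy}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
Call each execution of lines 4--5 a \emph{round}. Let $x_m$ and $\omega_m$ be the
point and the weight recorded in round $m\ge1$.

\emph{Each test rarely fails at the recorded points.}
Fix a test with base rate $w$. Let $k_m$ count its failures before round $m$, and
let $I_m$ indicate that it is live and would fail at $x_m$. The quantities
$\omega_m,k_m,I_m$ are determined before the draw in line 5. Put
\[
    \xi_m=\frac{I_m}{1+k_m}\,\mathbf 1\{\text{the test is drawn in round }m\}
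    \in[0,1].
\]
A live test is drawn with probability $w(1+k_m)\omega_m$, so the conditional mean
of $\xi_m$ is $w\omega_mI_m$. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the process
$\exp\bigl(\sum_{i\le m}(w\omega_iI_i/2-\xi_i)\bigr)$ is a nonnegative
supermartingale that starts at one. By the maximal inequality, with probability
at least $1-\rho/(2|\W|)$,
\[
    w\sum_m\omega_mI_m\le2\sum_m\xi_m+2\ln(2|\W|/\rho).
\]
In a sweep that returns, a soft test fails at most $\Theta$ times and a hard test
at most $\bar V\delta_H^{-2}$ times. Each nonzero $\xi_m$ increases the failure
count, so $\sum_m\xi_m\le1+\ln\bar k$. Since $|\W|\le\bar k$, the right side is at
most $2\ln(6\bar k^2/\rho)=\Lambda/(8H)$. Take a union bound over the $2|\W|$
tests. With probability at least $1-\rho$, either the sweep aborts or every test
satisfies
\begin{equation}
    \frac{\sum_m\omega_mI_m}{\sum_m\omega_m}\le\frac1{8Hw}.
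    \label{eq:fraction}
\end{equation}
Assume the latter from now on.

\emph{Guarded cells.}
Let $B$ be guarded, of depth $h$. When $x_m$ is recorded, $B$ is checked. It has
therefore passed its hard test at some point $x'$, and $y_h$ has not changed
since. Both $x'$ and $x_m$ lie within $\delta_h$ of $y_h$. Hence
\begin{equation}
    r(x_m,\tau)\le p_B(x')+2\delta_h+\delta_h\le c+4\delta_h
    \qquad(\tau\in B).
    \label{eq:guard}
\end{equation}
The same final bound holds for any cell $B$ whose hard test would pass at $x_m$.

\emph{Summing over ancestors.}
Let $C\in\W$ have depth $j$ and ancestors $C_0,\ldots,C_j=C$, and let
$\tau\in C$. In round $m$, let $i$ be the largest index such that $C_i$ is
guarded or would pass its hard test. It exists because $C_0$ is guarded.
By~\eqref{eq:guard}, $r(x_m,\tau)-c\le4\delta_i$. If $i<j$, then
$4\delta_i=8\delta_{i+1}$, and $C_{i+1}$ is unguarded and would fail. Thus
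\[
    r(x_m,\tau)-c\le Y_m\defeq4\delta_j+
    \sum_{\substack{1\le h\le j\\ C_h\text{ unguarded}}}
    8\delta_h\,\mathbf 1\{p_{C_h}(x_m)>c+\delta_h\}.
\]
An unguarded $C_h$ has $w_{C_h}=2^{j(C_h)-h}\ge\delta_h/\delta_j$.
By~\eqref{eq:fraction}, each of the at most $H$ summands has weighted average at
most $\delta_j/H$. The weighted average of $Y_m$ is therefore at most
$5\delta_j$, and convexity gives~\eqref{eq:hard}.

If $C$ is not exhausted at the end, its soft test was live throughout.
By~\eqref{eq:fraction}, the rounds in which it would pass carry at least $7/8$ of
the weight. In those rounds $r(x_m,\tau)-c\le-99\delta_j$. In the other rounds we
use the nonnegative bound $Y_m$. This gives
$r(z,\tau)-c\le5\delta_j-\frac78\cdot99\,\delta_j\le-80\delta_j$.
\end{proof}

\section{Cost of a Sweep}
\label{app:cost}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
\emph{Queries.}
Each increment of $V$ is at most one, so $V\le\bar V+1$ throughout. There are
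thus at most $(\bar V+1)\delta_H^{-2}$ hard failures, and at most
$2(\bar V+1)4^h$ resets at depth $h$. A guarded cell of depth $h$ has $w_C=4^h$,
so it passes in line 3 at most $(2\bar V+3)w_C$ times. By
Lemma~\ref{lem:accounts}(a), line 3 makes
$O(\bar V(\Theta+\delta_H^{-2}))$ queries in all.

We have $w_C\le\delta_C/\delta_H\le\delta_C^2/\delta_H^2$. As long as
$V\le\bar V$, hard failures have therefore added at most $\bar V\delta_H^{-2}$ to
the total rate. Each soft failure uses a token, so soft failures add at most
$\Theta$. The base rates sum to at most $2\Theta$. Hence $1\le\lambda\le3\bar k$
in every round, and there are at most $3\bar k\Lambda+1$ rounds. This proves the
value bound and shows that the length of a sweep is deterministically bounded.
The expected number of steps is at most
$(\bar V+1+\kappa\Theta)\delta_H^{-2}=O(\bar V\delta_H^{-2})$.

\emph{Potential.}
Let $c\ge F^\star$, and define
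\[
    \Phi=\|x-x^\star\|^2+\sum_{h=0}^H\|y_h-x^\star\|^2 .
\]
Initially $\Phi\le H+2$. By the parallelogram identity, a reset at depth $h$
decreases $\Phi$ by $\|x-y_h\|^2/2\ge\delta_h^2/2$. By nonexpansiveness of the
projection and the oracle assumptions, the projected update in a step of size
$\eta$ on $C$ changes $\Phi$, in conditional expectation, by at most
\[
    -2\eta\bigl(p_C(x)-p_C(x^\star)\bigr)+\eta^2 .
\]
We apply this in three cases, using $p_C(x^\star)\le F^\star\le c$ and
$\delta_H\le\delta_C$.
\begin{itemize}
\item At a hard failure, $p_C(x)-p_C(x^\star)>\delta_C$. The expected change is
at most $-\delta_C^2$.
\item At a soft failure on a noncritical cell,
$p_C(x)-p_C(x^\star)>\delta_C$. Averaging also over the coin, the expected change
is at most $(\kappa/\delta_H^2)(-2\delta_H^2+\delta_H^2)=-\kappa$.
\item At a soft failure on a critical cell,
$p_C(x)-p_C(x^\star)>-100\delta_C$. The expected change is at most $201\kappa$.
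\end{itemize}
Let $Z_0$ and $Z_1$ count the soft failures on noncritical and critical cells.
We have shown that $\Phi+V+\kappa Z_0-201\kappa Z_1$ is a supermartingale along
the operations of the sweep. At the end of the sweep, therefore,
\begin{equation}
    \E V+\kappa\,\E Z_0\le H+2+201\kappa\,\E Z_1 .
    \label{eq:potential}
\end{equation}

\emph{Tokens.}
A failure counted by $Z_1$ removes a token from an account of a critical cell.
Hence $Z_1\le\min\{\Theta,\Theta^\star\}$. Using $Z_1\le\Theta$
in~\eqref{eq:potential} gives $\E V\le\bar V/2$, so the sweep aborts with
probability at most $1/2$. All accounts of exhausted cells are empty, so
$\Theta(\Ex)\le Z_0+Z_1$. Using $Z_1\le\Theta^\star$ in~\eqref{eq:potential} now
gives
\[
    \E\,\Theta(\Ex)\le(H+2)/\kappa+202\,\Theta^\star .
\]
The definition of $\kappa$ yields~\eqref{eq:exhausted}.
\end{proof}

\section{Transfer to the Next Working Forest}
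\label{app:transfer}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
A superscript $+$ denotes a value after the iteration. Fix $\tau\in\T$, and put
\[
    \chi=U-r(\bar x,\tau)\ge0,\qquad \sigma(\tau)=\Delta+\chi .
\]
No cell of depth $H$ satisfies the inequality in line 3, because
$100\delta_H<\Delta$ and $F(\bar x)\le U$. The deepest cell $B\in\W$ that
contains $\tau$ therefore violates that inequality. Consequently
\begin{equation}
    \sigma(\tau)>99\,\delta_B .
    \label{eq:leaf}
\end{equation}
By~\eqref{eq:hard}, a point $z$ returned at level $c$ has
$r(z,\tau)\le c+\sigma(\tau)/16$. Since $U\ge F^\star$ and the iteration is good,
a sweep returned $z_2$. Thus
\[
    e(\tau)\defeq U+\sigma(\tau)/16-r(z_2,\tau)\ge0 .
\]

\emph{The invariant.}
If a sweep returned $z_1$, convexity gives
\[
    3r(\bar x^+,\tau)\le(U-\chi)
    +\Bigl(U-\frac\Delta2+\frac{\sigma}{16}\Bigr)
    +\Bigl(U+\frac{\sigma}{16}-e\Bigr)
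    =3U^+-\frac78\chi-e .
\]
In this case $U^+-\Delta^+=U-\Delta\le F^\star$. Otherwise $z_1=\bar x$, and
\[
    3r(\bar x^+,\tau)\le2(U-\chi)+U+\frac{\sigma}{16}-e
    \le3U^+-\frac78\chi-e .
\]
In this case goodness implies $F^\star>U-\Delta/2\ge U^+-\Delta^+$. In both cases
$F(\bar x^+)\le U^+$, which proves~\eqref{eq:invariant}. In both cases, also,
\begin{equation}
    \sigma^+(\tau)=\Delta^++U^+-r(\bar x^+,\tau)
    \ge\frac{\sigma(\tau)}4+\frac{e(\tau)}3 .
    \label{eq:slack}
\end{equation}

\emph{The next forest.}
Let $C^+$ be a cell of depth $j+2$, with $j\ge0$, whose children belong to
$\W^+$. Put $\tau=\tau_{C^+}$. The rule in line 3 gives
$\sigma^+(\tau)\le100\delta_{j+2}=25\delta_j$. By~\eqref{eq:slack},
$\sigma(\tau)\le100\delta_j$. By~\eqref{eq:leaf}, the deepest cell $B\in\W$
containing $\tau$ has $\delta_B<2\delta_j$, so its depth is at least $j$. The
ancestor $C$ of $C^+$ of depth $j$ therefore belongs to $\W$. If $C$ were not
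exhausted, \eqref{eq:soft} would give $e(\tau)\ge80\delta_j$, and
\eqref{eq:slack} would give $\sigma^+(\tau)>25\delta_j$. Hence $C\in\Ex$.

Every cell of $\W^+$ of depth at least three thus lies exactly three generations
below a member of $\Ex$. By Lemma~\ref{lem:accounts}(b), these cells contribute
at most $b^3\Theta(\Ex)$ to $\Theta(\W^+)$. The cells of depth at most two
contribute at most $b^3N_0$.
\end{proof}

\section{Query Complexity}
\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.}
Initially $U-1\le F(x_0)\le U$ and $F^\star\ge F(x_0)-1$,
so~\eqref{eq:invariant} holds. Since $(7/8)^6<1/2$, there are at most $6H$
iterations. By Lemmas~\ref{lem:accuracy} and~\ref{lem:cost}, an iteration fails
to be good with conditional probability at most
$2\cdot2^{-R}+2R\rho\le\beta'/(6H)$. All iterations are therefore good with
probability at least $1-\beta'\ge1-\beta$. On this event,
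Proposition~\ref{prop:transfer} gives~\eqref{eq:invariant} at termination, where
$\Delta\le\varepsilon$.

\emph{Size of the forests.}
Let $\Theta_i$ be the value of $\Theta(\W)$ in iteration $i$. Let $\mathcal G_i$
be the event that all earlier iterations were good, and put
$\theta_i=\E[\Theta_i\mathbf 1_{\mathcal G_i}]$. In the first iteration
$\Delta=2$, so only cells with $100\delta_C\ge2$ receive children. That forest
has depth at most six, and $\theta_1\le b^7N_0$.

Condition on a history in $\mathcal G_i$. Then $U\ge F^\star$, so the expected
number of sweeps at level $U$ is at most two. The expected sum of $\Theta(\Ex)$
over these sweeps is at most twice the right side of~\eqref{eq:exhausted}.
Proposition~\ref{prop:transfer} now gives
\[
    \theta_{i+1}\le\frac{\theta_i}2
    +b^3\bigl(N_0+404\,\Theta^\star+2(H+2)\delta_H^{-2}\bigr).
\]
On every history $\Theta_i\le b^{H+1}N_0$. The complement of $\mathcal G_i$ has
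probability at most $\beta'$, so it contributes at most one to $\E\Theta_i$. By
Lemma~\ref{lem:accounts}(c),
\[
    \E\Theta_i=O\bigl(H^2\Psi_\varepsilon(\gamma)+H\varepsilon^{-2}\bigr).
\]

\emph{Queries.}
On every history, $H$, $R$, $\bar V$ and $\ln(\bar k/\rho)$ are $O(\ell)$, and
$\Lambda=O(\ell^2)$. Building $\W$ costs at most $\Theta_i$ values. By
Lemma~\ref{lem:cost}, a sweep costs $O(\ell^2(\Theta_i+\ell\varepsilon^{-2}))$
values and an expected $O(\ell\varepsilon^{-2})$ subgradients. There are
$O(\ell)$ iterations with at most $2R$ sweeps each. Summing
proves~\eqref{eq:upper}.
\end{proof}

\section{Lower Bound for a Prescribed Profile}
\label{app:lower}

Rescale so that $G=D=2$. Then $\varepsilon\le1/4$ and $\gamma\le1/4$. For positive
integers $t,M,p$, let $\X$ be the unit ball of $\mathbb R^{t\times p}$. Draw
positions $\pi_1,\ldots,\pi_t\in[p]$ and labels $i_1,\ldots,i_t\in[M]$, all
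independent and uniform. In this appendix $x_s$ denotes the entry of $x$ in row
$s$ and column $\pi_s$. Each $\tau\in\T$ will carry a known label in
$\{0,\ldots,M\}$.

\begin{lemma}
\label{lem:hidden}
Let $\eta>0$, and consider a random instance determined by these positions and
labels. Suppose that, whenever $|x_{s'}|<\eta$ for all $s'\ge s$, a fixed rule
computes the oracle answer at $(x,\tau)$ from the query and the following data:
the pairs $(\pi_{s'},i_{s'})$ with $s'<s$; whether the label of $\tau$ equals
$i_s$; and, if it does, $\pi_s$. If $p$ is large enough in terms of $t,M,\eta$,
then an algorithm that makes at most $Q\le tM/16$ queries outputs a point with
$|x_t|\ge\eta$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
Fix the algorithm's randomness, and run it against a simulated oracle with a
stage $s$, initially one. A query is a \emph{hit} if its label is $i_s$. The
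simulation answers by the rule for stage $s$, extended arbitrarily to all values
of the listed data. After a hit it reveals $\pi_s$ and advances the stage. It
stops after $t$ hits.

In stage $s$, the positions $\pi_s,\ldots,\pi_t$ are independent of the history.
A point of $\X$ has at most $\eta^{-2}$ entries of magnitude at least $\eta$. A
query or output made in stage $s$ therefore has $|x_{s'}|\ge\eta$ for some
$s'\ge s$ with probability at most $1/(\eta^2p)$. For large $p$, the probability
that this ever happens is at most $1/4$. Until it happens, the simulated and
real runs agree.

In stage $s$, the label $i_s$ is uniform among the labels not yet excluded. A
query made while fewer than $M/2$ labels are excluded is a hit with probability
at most $2/M$. Every other hit follows at least $M/2$ queries of its own stage.
The expected number of hits is thus at most $4Q/M$, and $t$ hits occur with
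probability at most $1/4$. Outside these two events the output has $|x_t|<\eta$.
\end{proof}

Suppose that every $\varepsilon$-optimal point of such an instance has
$|x_t|\ge\eta$. Let an algorithm succeed with probability $2/3$ and make at most
$\bar Q$ expected queries on every instance. Stopped after $12\bar Q$ queries, it
still succeeds with probability at least $7/12$. The lemma then gives
\begin{equation}
    \bar Q\ge tM/192 .
    \label{eq:game}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give one family for each of the two terms. The theorem follows by using the
family with the larger bound.

\emph{The term $\Psi_\varepsilon(\gamma)$.}
We have $\{\gamma\le1/4\}=\T$. Hence $\Cov(\T,GD)$ and all terms
of~\eqref{eq:psi} with $u>1/4$ are at most seven times the term with $u=1/4$ and
$t=1$. It suffices to treat a term $t'\Cov(A,t'u)$, where
$\varepsilon\le u\le1/4$, $1\le t'\le(4/u)^{2/3}$ and $A=\{\gamma\le u\}$. Set
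\[
    t=\max\{1,\lfloor t'/7\rfloor\},\qquad a=4tu,\qquad\eta=u/2 .
\]
Then $t'/14\le t\le t'$ and $ta^2=16t^3u^2\le1$.

Choose a maximal set $\tau_1,\ldots,\tau_M\in A$ with pairwise
$\ell_\infty$-distances greater than $8a/L$. The cubes of side $16a/L$ centered at
these points cover $A$. Therefore
\[
    M\ge\Cov(A,64tu)\ge64^{-q}\,\Cov(A,t'u).
\]
The functions $\psi_i(\tau)=\bigl(1-L\|\tau-\tau_i\|_\infty/(4a)\bigr)_+$ have
disjoint supports. Give $\tau$ the label $i$ if $\psi_i(\tau)>0$, and the label
$0$ if there is no such $i$. With the convention $x_0=a$, define
\begin{align*}
    \phi(x)&=2\max_{s\in[t]}\,(|x_s|-a)_+,\\
    f_i(x)&=\max\bigl(\{\phi(x)\}\cup
       \{x_{s-1}-x_s-u:\ s\in[t],\ i_s=i\}\bigr),\\
    r(x,\tau)&=-\gamma(\tau)+\phi(x)
       +\sum_{i=1}^M\psi_i(\tau)\bigl(f_i(x)-\phi(x)\bigr).
\end{align*}
For fixed $\tau$, the function $r(\cdot,\tau)$ is a constant plus a convex
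combination of $\phi$ and one $f_i$. Both are maxima of affine functions with
slopes of norm at most two. The oracle returns the same combination of the
gradients of their first active pieces, in a fixed order.

Since $x_{s-1}-x_s\le2a+\phi(x)$, we have $0\le f_i-\phi\le2a$. The sum in the
definition of $r$ equals the maximum of its terms, each of which is
$(L/2)$-Lipschitz in $\tau$. Thus~\eqref{eq:lipschitz} holds. Moreover,
$r\ge-\gamma$, so $F\ge0$. Let $x^\star$ have $x^\star_s=a$ for all $s\in[t]$ and
zeros elsewhere. It lies in $\X$, and $\phi(x^\star)=f_i(x^\star)=0$. Hence
$r(x^\star,\cdot)=-\gamma$ and $F^\star=0$. The point $x^\star$ is a minimizer
with profile exactly $\gamma$.

Suppose that $|x_{s'}|<\eta$ for all $s'\ge s$. The pieces of $\phi$ that involve
these entries are negative, and so are the pieces $x_{s'-1}-x_{s'}-u$ with
$s'>s$. None of them is active, because $\phi\ge0$. The piece $x_{s-1}-x_s-u$
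enters only when the label of $\tau$ is $i_s$. The hypothesis of
Lemma~\ref{lem:hidden} therefore holds.

If $|x_t|<\eta$, the differences $x_{s-1}-x_s$ sum to more than $a-u/2$. One of
them exceeds $7u/2$. For that $s$,
\[
    F(x)\ge r(x,\tau_{i_s})=f_{i_s}(x)-\gamma(\tau_{i_s})
    >\tfrac72u-u-u>\varepsilon .
\]
Thus~\eqref{eq:game} applies and gives $\bar Q\ge c_q\,t'\Cov(A,t'u)$.

\emph{The term $\varepsilon^{-2}$.}
This is the classical bound for one nonsmooth function, and we use Nemirovski's
standard example. Take $M=1$, give every $\tau$ the label $1$, and set
\[
    t=\Bigl\lfloor\frac1{9\varepsilon^2}\Bigr\rfloor\ge1,\qquad
    \eta=\frac{\varepsilon}{3t},\qquad
    r(x,\tau)=\max_{s\in[t]}(-x_s-2s\eta)-\gamma(\tau).
\]
Every minimizer has profile $\gamma$, and
$F^\star\le-1/\sqrt t\le-3\varepsilon$. If $|x_{s'}|<\eta$ for all $s'\ge s$, every
piece with $s'>s$ lies strictly below piece $s$. The hypothesis of
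Lemma~\ref{lem:hidden} therefore holds. If $|x_t|<\eta$, then
$F(x)>-3t\eta=-\varepsilon$, so $x$ is not $\varepsilon$-optimal.
Now~\eqref{eq:game} gives $\bar Q\ge t/192$.
\end{proof}

\section{Derivation of the Corollaries}
\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:dimension}]
Let $d'=\max\{d,1\}$. Every pair $(u,t)$ in~\eqref{eq:psi} has
$\varepsilon\le tu\le GD$. Hence
\[
    t\,\Cov(\{\gamma\le u\},tu)\le t\,\Cov(\{\gamma\le tu\},tu)
    \le Kt\Bigl(\frac{GD}{tu}\Bigr)^{d'}
    \le K\Bigl(\frac{GD}{\varepsilon}\Bigr)^{d'} .
\]
Theorem~\ref{thm:upper} gives the upper bound. For optimality, fix $G,D,L$. Take
$\gamma=0$ if $d=q$. If $d<q$, take
$\gamma(\tau)=\mu\|\tau\|_\infty^{q/(q-d)}$, with $\mu>0$ small enough for
Theorem~\ref{thm:lower} to apply. In both cases $\Cov(\{\gamma\le u\},u)$ has
exact order $u^{-d}$ as $u\to0$. Thus~\eqref{eq:dimension} holds with a constant
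$K$ independent of $\varepsilon$. The term $(u,t)=(\varepsilon,1)$ in
Theorem~\ref{thm:lower} gives a lower bound of order
$\varepsilon^{-d}+\varepsilon^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Take $\T=[N]$, $r(x,i)=f_i(x)$, and
$L>\max\{GD,\ \sup_{x\in\X}\max_{i,i'}|f_i(x)-f_{i'}(x)|\}$. Then
\eqref{eq:lipschitz} holds, and $\Cov(A,v)=|A|$ for all $A\subseteq\T$ and
$v\le GD$. Consequently
\[
    \Psi_\varepsilon(\gamma)=N+\sup_{\varepsilon\le u\le GD}(GD/u)^{2/3}k(u),
\]
and Theorem~\ref{thm:upper} gives the upper bound. Any prescribed gaps in
$[0,GD/16]$ form an $(L/2)$-Lipschitz profile when $L>GD$, so
Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

\end{document}
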